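\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inp}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sign}

\title{\bf The Gradient Complexity of False Discovery Parity\\ for Smooth Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fair classifiers are often trained by gradient methods, with a regularizer that vanishes on fair models.
Celis and Keswani \cite{CK} proposed an accelerated method of this kind, together with a regularizer for false discovery parity of linear scores.
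We ask how many gradient queries any method needs to minimize a black-box, convex, $L$-smooth loss to accuracy $\eps$ over the zero set of this regularizer, when the optimum has norm at most $R$.
For two groups, the worst-case answer in high dimension is $\Theta\big((LR^2)^{3/4}(P+\eps)^{1/4}/\eps\big)$, where $P\le LR^2$ bounds the price of fairness.
The accelerated rate $\eps^{-1/2}$, which is available for statistical parity, therefore degrades to $\eps^{-1}$, and to $\eps^{-3/4}$ even when fairness costs no accuracy.
A ridge term does not restore linear convergence, and parity for $k$ labels raises the worst-case exponent to $(k+1)/2$.
For $m$ groups and $P=0$, we express the complexity, up to a logarithm, through an extremal problem about points and hyperplanes.
A self-similar construction then shows that in this case three groups are polynomially harder than two, and that the exponent tends to $1$ as $m$ grows.
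\end{abstract}

\section{Introduction}
When a classifier flags patients for treatment or defendants for detention, a wrong flag is costly.
False discovery parity asks that the fraction of wrong flags be the same in every group \cite{Chou}.
Because it conditions on the prediction, this requirement is not convex.

Celis and Keswani \cite{CK} train linear classifiers against an adversary whose loss contains a regularizer for the chosen fairness metric.
They propose accelerated gradient descent to speed up training, and they extend their model from statistical parity to false discovery parity.
Their convergence analysis uses concavity of the adversary loss, so it does not cover this extension.
They ask for better algorithms, and for models with multi-valued sensitive attributes and labels.

We determine how far any algorithm can go with their false discovery regularizer.
Its zero set is a union of subspaces, one for each common value of the false discovery rate, and acceleration works on each subspace.
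The loss is convex on the whole space, so one might hope that a query at a well-chosen unfair model makes progress on many subspaces at once.
We construct losses for which this is impossible.

\subsection{Our Contributions}
The table gives the number of gradient queries needed to find an exactly fair model whose loss is within a small $\eps$ of the best fair loss.
The loss is a convex, $1$-smooth black box, and the best fair model has norm at most $1$.
In the ridge row, we instead add $\frac{\mu}{2}\norm{w}^2$, with $\mu$ small, to a nonnegative convex $1$-smooth loss, and assume that the best fair value is at most $B$, where $B\ge\eps$.
The lower bounds hold for all randomized algorithms, on datasets of high dimension that are normalized as in Section~\ref{sec:model}.
The upper bounds are deterministic, and those in the first two rows hold on every dataset.

\begin{center}
\begin{tabular}{lll}
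\toprule
Setting & Queries & Theorem\\
\midrule
$2$ groups, price of fairness $\le P\le 1$ & $\Theta\big((P+\eps)^{1/4}/\eps\big)$ & \ref{thm:two}\\
$2$ groups, ridge term & $\widetilde\Theta\big(\mu^{-3/4}\sqrt{B/\eps}\big)$ & \ref{thm:ridge}\\
$m\ge2$ groups, $k$ labels, price $\le1$ & $\Theta_k\big(\eps^{-(k+1)/2}\big)$ & \ref{thm:labels}\\
$3$ groups, price $0$ & $\Omega(\eps^{-0.753})$ and $\widetilde O(\eps^{-0.8})$ & \ref{thm:exponents}\\
$m$ groups, price $0$ & $\Omega_m\big(\eps^{-1+O(m^{-1/3})}\big)$ and $\widetilde O_m\big(\eps^{-1+1/(m+2)}\big)$ & \ref{thm:exponents}\\
\bottomrule
\end{tabular}
\end{center}

For comparison, the statistical parity regularizer of \cite{CK} vanishes on a hyperplane.
There $O(\eps^{-1/2})$ queries suffice, and a ridge term gives linear convergence.

Each iteration of the algorithms in \cite{CK} evaluates the classification gradient once.
Our lower bounds therefore apply to these algorithms for every choice of adversary, step sizes, momentum and thresholding.
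Theorem~\ref{thm:two} also gives the exact effect of allowing approximate fairness.
The last two rows come from a characterization that is tight up to a logarithm for every $m$ (Theorem~\ref{thm:ladder}), although we do not find its numerical exponent for $m\ge3$.

\subsection{Notation}
Norms are Euclidean, or Frobenius for matrices, and $\Ball$ is the closed unit ball.
We write $[N]=\{1,\dots,N\}$ and $t_+=\max\{t,0\}$.
A tilde hides one logarithmic factor, and $c>0$ is a sufficiently small absolute constant.
Let $r_\theta=(\cos\theta,\sin\theta)^\top$ and $r_\theta^\perp=(-\sin\theta,\cos\theta)^\top$.
The singular values $\sigma_1\ge\sigma_2$ of a matrix $W$ with two rows are $1$-Lipschitz.
The distance from $W$ to the matrices of rank at most one is $\sigma_2(W)=\min_\theta\norm{W^\top r_\theta^\perp}$.

A function is $L$-smooth if its gradient is $L$-Lipschitz. Such a function satisfies
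\begin{equation}\label{eq:smooth}
f(w+h)\le f(w)+\inp{\nabla f(w),h}+\tfrac L2\norm h^2,\qquad \norm{\nabla f(w)}^2\le 2L\,(f(w)-\inf f).
\end{equation}
For a finite convex function $g$, the Moreau envelope $f(w)=\min_{w'}\{g(w')+\frac12\norm{w-w'}^2\}$ is convex and $1$-smooth.
The minimizer $w'$ is unique, and $\nabla f(w)=w-w'\in\partial g(w')$.

\subsection{Fairness Metrics}
The dataset consists of triples $(x_i,y_i,z_i)$ with features $x_i\in\R^n$, label $y_i\in\{0,1\}$ and group $z_i\in[m]$.
The \emph{cell sum} $X_{z,y}$ is the sum of the feature vectors with group $z$ and label $y$.
For weights $w\in\R^n$, put
\[
W(w)=\begin{pmatrix} w^\top X_{1,1}&\cdots&w^\top X_{m,1}\\ w^\top X_{1,0}&\cdots&w^\top X_{m,0}\end{pmatrix}.
\]
\begin{definition}[Fair Set]
The fair set is $\F=\{w:\operatorname{rank}W(w)\le1\}$.
\end{definition}
\noindent
For $m=2$, the false discovery regularizer of \cite{CK} is a multiple of $(\det W(w))^2$, so $\F$ is its zero set.
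If the scores $w^\top x_i$ lie in $[0,1]$ and are used as probabilities of predicting $1$, then the false discovery rate of group $z$ is $W_{2z}/(W_{1z}+W_{2z})$.
Whenever these rates are defined, they are all equal exactly when $w\in\F$.

For multi-valued labels, we give each of $k$ labels its own weight vector, and $w$ is their concatenation.
We define $W^l$ for label $l$ as above, with ``label $l$'' and ``any other label'' in place of $1$ and $0$.
Its second row is divided by the square root of the number of other labels, which does not change its rank.
Now $w\in\F$ means that all of $W^1,\dots,W^k$ have rank at most one.
Except in Algorithm 2 and Theorem~\ref{thm:labels}, our results concern the binary model, for which $k=1$.

\section{Related Work}
The algorithms of \cite{CK} combine adversarial debiasing \cite{ZLM} with acceleration under gradient noise \cite{CDO}.
The reduction of \cite{ABDLW} handles linear fairness constraints, which do not include false discovery parity.
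The closest algorithmic work is \cite{CHKV}.
It searches over the common rate, solving about $\delta^{-k}$ linearly constrained problems to satisfy $k$ such requirements up to an additive error $\delta$.
The methods of \cite{ZDC,BL} obtain predictive parity by post-processing a score.
We are not aware of an earlier gradient lower bound for this problem beyond the classical $\Omega(\eps^{-1/2})$ \cite{NY}.
Searching a grid of spacing $\sqrt\eps$ in a few nonconvex directions is a known idea \cite{Vav}, and our first two algorithms are simple variants of it.

On the lower-bound side, the closest work is \cite{BJKM}.
It places independent hard instances on the fibers of a mixed-integer convex program, and so multiplies a continuous lower bound by a factor exponential in the number of integer variables.
We follow the same plan.
However, our loss must be smooth and our fibers form a continuum, so the number of fibers that can be made independent is part of the question.
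Each single instance is a smoothed maximum of shifted linear functions \cite{NY,GN}, with random directions \cite{WWSMS} and a norm term that makes distant queries useless \cite{DG}.

Section~\ref{sec:groups} uses three further known ideas.
The first is to inflate a convex set before packing caps \cite{Dud}.
The second is the low approximate rank of the greater-than matrix \cite{ALSV}.
The third is self-affine recursion on point--line pairs, used in \cite{LZ} for a problem that has no ordering constraint.

\section{Model}\label{sec:model}
As in the theorems of \cite{CK}, the classification loss $L_C$ is specified only through its regularity.
We assume that it is convex and $L$-smooth, and that its minimum over $\F$ is attained at some $w^*$ with $\norm{w^*}\le R$.
The \emph{price of fairness} is $L_C(w^*)-\inf L_C$.

\begin{definition}[Solution]
A point $\hat w$ is an $(\eps,\delta)$-solution if $L_C(\hat w)\le L_C(w^*)+\eps$ and $\dist(\hat w,\F)\le\delta$.
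\end{definition}
\noindent
Since $\F$ is a cone, we may pass to $L_C(Rw)/(LR^2)$ and take $L=R=1$.
Then $\eps$ and the price are measured in units of $LR^2$, and $\delta$ in units of $R$.

An algorithm knows the dataset and all parameters, so any computation with the regularizer or with an adversary is free.
It learns about $L_C$ only through queries, each of which returns $L_C(w)$ and $\nabla L_C(w)$ at an arbitrary point $w$.

\begin{definition}[Gradient Complexity]
$\Q(\eps,\delta,P)$ is the least number of queries with which a randomized algorithm finds an $(\eps,\delta)$-solution, with probability at least $2/3$, for every loss as above whose price of fairness is at most $P$.
\end{definition}

A dataset is \emph{normalized} if its cell sums are orthonormal.
After an orthogonal change of coordinates we can then write $w=(W,v)$, where $W$ is the matrix $W(w)$, or the $k$-tuple of such matrices.
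Fairness does not depend on $v$, so we also write $\dist(W,\F)$.
Linearly independent cell sums can be normalized by a linear change of variables, which multiplies $LR^2$ by at most their squared condition number.

\paragraph{Standing convention.}
The dataset is normalized unless we say otherwise.
Each lower bound holds for every normalized dataset in which the dimension of $v$ exceeds a fixed polynomial of that bound.

\section{Algorithms}
All three algorithms use the following result, which we call AGD.

\begin{theorem}[Accelerated Gradient Descent {\cite[Theorem 2]{Nes}}]\label{thm:agd}
Let $f$ be convex and $1$-smooth, let $X\subseteq\Ball$ be nonempty, closed and convex, and let $0<\eps\le1$.
With $O(\eps^{-1/2})$ queries one can compute a point $\hat w\in X$ and an affine function $\ell\le f$ such that $f(\hat w)\le\min_X\ell+\eps/2$.
\end{theorem}

\subsection{Algorithm 1 -- Two Groups}
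Here the dataset is arbitrary.
A product of two linear forms is a difference of two squares, so the quadratic form $\det W(w)$ has at most two positive and two negative eigenvalues.
Hence
\[\det W(w)=\norm{A_+w}^2-\norm{A_-w}^2\]
for $2\times n$ matrices $A_\pm$ with orthogonal row spaces. Let
\[\Delta=\delta+\frac{\eps}{\sqrt{P+\eps}},\qquad N=\Big\lceil\sqrt{40/\Delta}\,\Big\rceil,\qquad
C_j^\pm=\{w:\inp{r_{2\pi j/N},A_\pm w}\ge\norm{A_\mp w}\}\quad(j\in[N]).\]
These cones are convex. The determinant is nonnegative on $C_j^+$ and nonpositive on $C_j^-$.

Run AGD on each set $(C_j^\pm+\delta\Ball)\cap\Ball$, and let $w^\pm$ be the best point found for each sign.
Choose $c^\pm$ in the corresponding cone, within distance $\delta$ of $w^\pm$.
Find $\lambda\in[0,1]$ such that the determinant vanishes at $\lambda c^++(1-\lambda)c^-$.
Return $\lambda w^++(1-\lambda)w^-$.

\subsection{Algorithm 2 -- A Grid of Rates}
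For $\theta\in\R^k$, let $V_\theta$ be the subspace on which every column of $W^l$ is a multiple of $r_{\theta_l}$, for each $l\in[k]$.
Then $\F=\bigcup_{\theta\in[0,\pi]^k}V_\theta$.
Run AGD on $V_\theta\cap\Ball$ for every $\theta\in(\sqrt\eps\,\mathbb Z\cap[0,4])^k$, and return the best point.

\subsection{Algorithm 3 -- Bisection on the Rate}
This algorithm is for $k=1$ and $P=0$.
To \emph{probe} an angle $\theta$, run AGD on $V_\theta\cap\Ball$, obtaining $\hat w_\theta$ and $\ell$.
Let $G$ be the matrix part of $\nabla\ell$, and record
\[b_\theta=-G^\top r^\perp_\theta/\norm{\nabla\ell}\in\R^m,\]
with $b_\theta=0$ if $\nabla \ell=0$. Note that $\norm{b_\theta}\le1$.

Treat each of $[0,1],[1,2],[2,3],[3,4]$ in a separate run, starting from a list that contains only this interval.
In each round, first probe the endpoints of all listed intervals.
Keep an interval $I$ if it has a \emph{witness}, meaning an angle $\theta_I\in I$ and a vector $u_I\in\Ball\subset\R^m$ with
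\begin{equation}\label{eq:witness}
(\theta_I-\theta)\inp{b_\theta,u_I}\ge\sqrt\eps\quad\text{for every $\theta$ probed so far in this run.}
\end{equation}
The halves of the kept intervals form the next list, and the run ends when the list is empty.
Return the best point $\hat w_\theta$ from all four runs.

\section{Theoretical Results}
\subsection{The Hard Loss}\label{sec:hard}
All our lower bounds come from one construction.
It starts from a set of points, each of which can be cut off from the others and is locally closest to $\F$ within their convex hull.

\begin{definition}[Configuration]
Let $N\ge2$, $\rho>0$ and $s\ge0$.
An $(N,\rho,s)$-configuration consists of points $W_1,\dots,W_N$, with convex hull $K$, and $1$-Lipschitz affine functions $\ell_1,\dots,\ell_N$ such that
\begin{enumerate}
\item[(C1)] $\ell_j(W_j)=0$, and $\ell_j(W_i)\ge\rho$ for $i\ne j$;
\item[(C2)] $\dist(W,\F)\ge s+\frac12\min_j\ell_j(W)$ for all $W\in K$.
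\end{enumerate}
\end{definition}

Given a configuration, an accuracy $\eps$ and a radius $\zeta\ge52\sqrt\eps$, put
\[\eta=\frac\rho5,\qquad \Lambda=\frac{10\eps}{\eta},\qquad T=\Big\lfloor\frac{\zeta}{26\sqrt\eps}\Big\rfloor,\qquad \beta=\frac{2\eta\sqrt T}{\zeta}.\]
Choose orthonormal vectors $e_{j,i}$ for $j\in[N]$ and $i\in[T-1]$, and set $e_{j,T}=0$. Define
\begin{align*}
h(W,v)&=3\dist(W,K)+2\beta(\norm v-\zeta)_+,\\
h_{j,i}(W,v)&=\eta\,(2-i/T)-\ell_j(W)-\beta\inp{e_{j,i},v}.
\end{align*}
We call the pairs $(j,1),\dots,(j,T)$ \emph{chain $j$}. For a set $I$ of pairs, let
\[g_I=\max\Big\{h,\ \max_{(j,i)\in I}h_{j,i}\Big\},\qquad f_I(w)=\min_{w'}\Big\{\Lambda g_I(w')+\tfrac12\norm{w-w'}^2\Big\}.\]
Each $f_I$ is nonnegative, convex and $1$-smooth.
Write $g_0,f_0$ when $I$ contains all pairs, and $g_j,f_j$ when only $(j,T)$ is missing.

The last pair of chain $j$ penalizes the point $W_j$, and removing it creates a zero.
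Indeed, the vector $v_j=\zeta T^{-1/2}\sum_i e_{j,i}$ has norm at most $\zeta$, and $\beta\inp{e_{j,i},v_j}=2\eta$ for $i<T$.
At $(W_j,v_j)$, the functions of the other chains are at most $2\eta-\rho<0$. Therefore
\begin{equation}\label{eq:planted}
g_j(W_j,v_j)=0.
\end{equation}
For a point $w'=(W',v')$, we always write $\bar W$ for the projection of $W'$ onto $K$, and $d=\norm{W'-\bar W}$.
From $g_0\ge h$ and $g_0\ge h_{j,T}$ we get
\begin{equation}\label{eq:basic}
g_0(w')\ge3d,\qquad \min_j\ell_j(\bar W)\ge\eta-g_0(w')-d.
\end{equation}

\begin{lemma}[Chains Cannot Be Shared]\label{lem:hide}
Consider a randomized algorithm that makes fewer than $M=\lfloor NT/2\rfloor$ queries.
If the dimension of $v$ exceeds a fixed polynomial in $NT$, there are vectors $e_{j,i}$ and an index $j\in[N]$ with the following property.
With probability more than $1/3$, the output $\hat w$ of the algorithm on $f_j$ satisfies $f_j(\hat w)=f_0(\hat w)$.
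\end{lemma}
\noindent
The reason is that a query, fair or not, advances at most one chain by one step.

\begin{proof}
For a query $w=(W,v)$, let $w'=(W',v')$ be the minimizer in the definition of $f_0(w)$.
Call $(j,i)$ \emph{active} if $h_{j,i}(w')=g_0(w')$.

\emph{Step 1: inactive pairs do not matter.}
If $I$ contains all active pairs, then $g_I=g_0$ near $w'$.
So $w'$ is a local, and hence global, minimizer in the definition of $f_I(w)$.
Thus $f_I$ and $f_0$ have the same value and gradient at $w$.

\emph{Step 2: at most one new pair is active.}
Let $I$ be a union of initial segments of chains, let $\gamma=1/(56T^{3/2})$, and suppose that
\begin{equation}\label{eq:orth}
|\inp{e_{j,i},v}|\le\gamma\norm v\quad\text{for all }(j,i)\notin I.
\end{equation}
We claim that at most one pair outside $I$ is active, and that it is the first pair of its chain outside $I$.

Since $g_0$ is $2\beta$-Lipschitz in $v$, we have $\norm{v-v'}\le2\Lambda\beta$. Hence
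\[\beta\norm{v-v'}\le 80\,\eps\eta T/\zeta^2\le\eta/(8T).\]
Suppose that some pair is active, so that its function is at least $h$ at $w'$.
Every $\ell_j$ is nonnegative on $K$, so $-\ell_j(W')\le d$, and we obtain
\[2\eta+d+\beta\norm{v'}\ge3d+2\beta(\norm{v'}-\zeta).\]
This gives $\beta\norm{v'}\le2\eta+4\eta\sqrt T$, and so $\beta\norm v\le7\eta\sqrt T$.
By \eqref{eq:orth},
\[\beta|\inp{e_{j,i},v'}|\le\eta/(8T)+\eta/(8T)=\eta/(4T)\quad\text{for all }(j,i)\notin I.\]
The constant terms along a chain decrease in steps of $\eta/T$.
So, within each chain, only the first pair outside $I$ can be active.

If this happens in chain $j$, then $2\eta-\ell_j(W')\ge h(w')\ge3d$, and so $\ell_j(\bar W)\le2\eta$.
Fix a convex combination $\bar W=\sum_i\pi_iW_i$.
By (C1), $(1-\pi_j)\rho\le2\eta$, that is, $\pi_j\ge3/5$.
At most one $j$ has this property, which proves the claim.

\emph{Step 3: random directions.}
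Give each $e_{j,i}$ with $i<T$ its own block of $n_0$ coordinates, filled with independent uniform signs times $n_0^{-1/2}$.
Fix the coins of the algorithm.
Treat its output as a last query, and pad the run to exactly $M$ queries.

Each sequence $(j_1,\dots,j_M)\in\{0,\dots,N\}^M$ defines a simulated run.
Put $I_0=\emptyset$, and obtain $I_t$ from $I_{t-1}$ by adding the next pair of chain $j_t$.
Add nothing if $j_t=0$ or that chain is complete.
Answer the $t$-th query using $f_{I_t}$.
In this run, the $t$-th query depends only on the vectors indexed by $I_{t-1}$.
By Hoeffding's inequality and a union bound, with probability at least
\[1-2(N+1)^M MNT\,e^{-n_0\gamma^2/2},\]
the $t$-th query satisfies \eqref{eq:orth} with $I=I_{t-1}$, for every sequence and every $t$.
This probability is at least $0.9$ for some $n_0$ polynomial in $NT$.

On this event, Steps 1 and 2 let us choose $j_1,j_2,\dots$ in turn so that $I_t$ contains all pairs active at query $t$, and the simulated run equals the true run on $f_0$.
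Since $|I_M|\le NT/2$, at least half of the chains are incomplete.
For such a chain $j$, the pair $(j,T)$ is never active.
By Step 1, the run on $f_j$ is then the same run, and $f_j(\hat w)=f_0(\hat w)$.
For uniformly random $j$, this equality therefore has probability at least $0.45$.
Averaging over the coins, and then fixing the vectors and $j$, proves the lemma.
\end{proof}

\begin{lemma}[Product Bound]\label{lem:product}
Let $\eps\le c$.
Suppose that there is an $(N,\rho,s)$-configuration in which each $W_j$ is at distance $s$ from a fair point of norm at most $1/2$, and that
\[s\le 50\eps/\rho\le s+\rho/20.\]
Then $\Q(\eps,\rho/20,s^2/2)=\Omega(N/\sqrt\eps)$.
\end{lemma}

\begin{proof}
Take $\zeta=1/2$, so that $T=\Theta(\eps^{-1/2})$. The hypothesis says that $0\le\Lambda-s\le\eta/4$.

We first check that $f_j$ is an admissible loss.
For $w\in\F$ and any $w'$, (C2) gives $\norm{w-w'}\ge s-d\ge s-g_j(w')$. Hence
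\[\Lambda g_j(w')+\tfrac12\norm{w-w'}^2\ge s\big(g_j(w')+\norm{w-w'}\big)-s^2/2\ge s^2/2.\]
By \eqref{eq:planted}, the value $s^2/2$ is attained by pairing $v_j$ with the given fair point near $W_j$.
This minimizer has norm at most $1$, and the price is at most $s^2/2$ because $f_j\ge0$.

Now let $\dist(w,\F)\le\rho/20=\eta/4$. For any $w'$, write $g=g_0(w')$. By (C2) and \eqref{eq:basic},
\[\norm{w-w'}\ge s+\tfrac12(\eta-g-d)-d-\eta/4\ge s+\eta/4-g.\]
Using $t^2/2\ge\Lambda t-\Lambda^2/2$ and $(\Lambda-s)^2\le\Lambda\eta/4$, we get
\[f_0(w)\ge\Lambda\Big(s+\frac\eta4\Big)-\frac{\Lambda^2}2=\frac{s^2}2+\frac{\Lambda\eta}4-\frac{(\Lambda-s)^2}2\ge\frac{s^2}2+\frac{5\eps}4.\]
So an output with $f_j(\hat w)=f_0(\hat w)$ is not a solution, and Lemma~\ref{lem:hide} applies.
\end{proof}

\subsection{Two Groups}
\begin{theorem}[Complexity and the Price of Fairness]\label{thm:two}
Let $m=2$, $0<\eps\le c$, $0\le\delta\le c$ and $0\le P\le1$. Then
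\[\Q(\eps,\delta,P)=\Theta\Big(\frac1{\sqrt{\eps\Delta}}\Big),\qquad\text{where }\Delta=\delta+\frac\eps{\sqrt{P+\eps}}.\]
Algorithm 1 attains the upper bound on every dataset, normalized or not.
\end{theorem}
\noindent
For exact fairness this is $\Theta((P+\eps)^{1/4}/\eps)$.
As $\eps\to0$, the accelerated rate is attainable only if the allowed violation $\delta$ stays bounded away from zero.

\begin{proof}
\emph{Upper bound.}
We have $\norm{A_+w^*}=\norm{A_-w^*}$, and some $j$ satisfies $\inp{r_{2\pi j/N},A_+w^*}\ge\cos(\pi/N)\norm{A_+w^*}$.
Multiply the component of $w^*$ in the row space of $A_-$ by $\cos(\pi/N)$.
This gives a point of $C_j^+\cap\Ball$ within distance $5/N^2\le\Delta/8$ of $w^*$.
Moving it towards $w^*$ by at most $\delta$ gives a point of $(C_j^++\delta\Ball)\cap\Ball$ within distance $t=\eps/(8\sqrt{P+\eps})$ of $w^*$.
By \eqref{eq:smooth}, its loss exceeds $L_C(w^*)$ by at most $\sqrt{2P}\,t+t^2/2\le\eps/2$.
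Hence $L_C(w^+)\le L_C(w^*)+\eps$, and the same holds for $w^-$.
By convexity, the output is an $(\eps,\delta)$-solution. It takes $O(N/\sqrt\eps)$ queries.

\emph{Lower bound.}
For $a,\rho>0$ and $s\ge0$, let $N=\lfloor\sqrt{a/(2\rho)}\rfloor$, and define
\begin{equation}\label{eq:arc}
W_j=a\,r_{j/N}r_{j/N}^\top+s\,\mathrm{Id},\qquad \ell_j(W)=\inp{r^\perp_{j/N},Wr^\perp_{j/N}}-s\qquad(j\in[N]).
\end{equation}
Then $\ell_j(W_i)=a\sin^2((i-j)/N)$, which is at least $a/(2N^2)\ge\rho$ for $i\ne j$. This is (C1).

A convex combination $W=\sum_j\pi_jW_j$ equals $aX+s\,\mathrm{Id}$, where $X$ is positive semidefinite with eigenvalues $\nu\le1-\nu$.
Moreover, $\sum_j\pi_j\ell_j(W)=a\operatorname{tr}(X(\mathrm{Id}-X))=2a\nu(1-\nu)$. Therefore
\begin{equation}\label{eq:nu}
\sigma_1(W)=s+a-a\nu,\qquad\sigma_2(W)=s+a\nu,\qquad\min_j\ell_j(W)\le2a\nu,
\end{equation}
which gives (C2). Also, $W_j$ is at distance $s$ from the fair point $(a+s)r_{j/N}r_{j/N}^\top$.

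Take $a=1/4$ and $\rho=400\Delta$.
Then $N=\Theta(\Delta^{-1/2})$, $\delta\le\rho/20$, and
\[\Lambda=\eps/(8\Delta)\le\sqrt{P+\eps}/8\le1/4.\]
If $P\ge\eps$, take $s=\Lambda$, so that $s^2/2\le P$.
If $P<\eps$, take $s=0$. In that case $\eps\le2\Delta^2$, so $\Lambda\le\Delta/4\le\rho/20$.
In both cases Lemma~\ref{lem:product} gives the bound.
\end{proof}

\subsection{The Ridge Term}
The loss used in \cite{CK} is a nonnegative convex function plus a ridge term.
The next theorem treats losses of this form, with a bound on the optimal value in place of the bound on $\norm{w^*}$.

\begin{theorem}[No Linear Convergence]\label{thm:ridge}
Let $m=2$, $0<\mu\le c$ and $0<\eps\le B$.
Consider losses $L_C=f+\frac\mu2\norm w^2$, where $f\ge0$ is convex and $1$-smooth and $\min_\F L_C\le B$.
Finding an $(\eps,0)$-solution with probability $2/3$ requires $\Omega\big(\mu^{-3/4}\sqrt{B/\eps}\big)$ queries.
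On every dataset, $O\big(\mu^{-3/4}\sqrt{B/\eps}\,\log(2B/\eps)\big)$ queries suffice.
\end{theorem}

\begin{proof}
\emph{Upper bound.}
The loss is $2$-smooth, $\norm{w^*}\le R:=\sqrt{2B/\mu}$, and $\norm{\nabla L_C(w^*)}\le2\sqrt B$.
Run Algorithm 1 in $R\Ball$, with $\delta=0$ and $N=\lceil(40R\sqrt B/\eps)^{1/2}\rceil$.
As before, some cone of each sign has a point of $R\Ball$ within distance $t=\eps/(8\sqrt B)$ of $w^*$, and $2\sqrt B\,t+t^2\le\eps/2$.
By strong convexity, restarting AGD halves the bound on the distance to the minimizer of a subproblem every $O(\mu^{-1/2})$ queries.
So each subproblem costs $O(\mu^{-1/2}\log(2B/\eps))$ queries.

\emph{Lower bound.}
Use \eqref{eq:arc} with $s=\sqrt B/2$, $a=s/\sqrt\mu$ and $\rho=50\eps/s$, and take $\zeta=\sqrt{\eps/\mu}$.
Then $\Lambda=s$, $N=\Theta(\mu^{-1/4}\sqrt{B/\eps})$ and $T=\Theta(\mu^{-1/2})$.
Put $\bar\mu=\mu/(1+\mu)$. Completing the square gives
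\[\Phi(W'):=\min_{\operatorname{rank}W\le1}\Big\{\tfrac12\norm{W-W'}^2+\tfrac\mu2\norm W^2\Big\}=\tfrac12\sigma_2(W')^2+\tfrac{\bar\mu}2\sigma_1(W')^2.\]
All $W_j$ have the same value $\Phi^*=\frac12s^2+\frac{\bar\mu}2(s+a)^2\le B/2$.
By \eqref{eq:planted}, the minimum of $f_j+\frac\mu2\norm w^2$ over $\F$ is at most $\Phi^*+\mu\zeta^2/2=\Phi^*+\eps/2\le B$.

Take any $w'$, write $g=g_0(w')$, and let $\nu$ be the number in \eqref{eq:nu} for $\bar W$.
Bound each square in $\Phi(W')$ below by its tangent at the corresponding singular value of $W_j$.
Since $\bar\mu(s+a)\le s/2$,
\[\Phi(W')-\Phi^*\ge s(a\nu-d)-\bar\mu(s+a)(a\nu+d)\ge\tfrac s2(a\nu-3d).\]
By \eqref{eq:basic} and \eqref{eq:nu}, $2a\nu\ge\eta-g-d$ and $g\ge3d$. Hence
\[sg+\Phi(W')-\Phi^*\ge\tfrac s4(\eta+3g-7d)\ge\tfrac{s\eta}4=\tfrac52\eps.\]
Thus $f_0+\frac\mu2\norm w^2\ge\Phi^*+\frac52\eps$ on $\F$, and an output with $f_j(\hat w)=f_0(\hat w)$ is not a solution.
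The ridge term is known and reveals nothing, so Lemma~\ref{lem:hide} applies.
\end{proof}

\subsection{Multi-Valued Labels}
\begin{theorem}[Parity for $k$ Labels]\label{thm:labels}
For $m\ge2$, $k\ge1$ and $0<\eps\le c/k$, we have $\Q(\eps,0,1)=\Theta_k(\eps^{-(k+1)/2})$.
The constants do not depend on $m$.
\end{theorem}

\begin{proof}
\emph{Upper bound.}
Let $w(\psi)$ be $w^*$ with the columns of $W^l$ rotated through the angle $\psi_l$, for each $l$.
This point is fair and lies in $\Ball$.
It is within $\norm\psi_\infty$ of $w^*$, and within $\norm\psi_\infty^2/2$ of its linear approximation at $\psi=0$.
Since $\psi=0$ minimizes $L_C(w(\psi))$, the linear term is orthogonal to $\nabla L_C(w^*)$.
By \eqref{eq:smooth},
\[L_C(w(\psi))-L_C(w^*)\le\tfrac12(\sqrt2+1)\norm\psi_\infty^2.\]
For some $\norm\psi_\infty\le\sqrt\eps/2$, the point $w(\psi)$ lies in a subspace examined by Algorithm 2.
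That algorithm is therefore correct, and it runs AGD $O_k(\eps^{-k/2})$ times.

\emph{Lower bound.}
Take \eqref{eq:arc} with $a=s=1/(4\sqrt k)$ and $\rho=200\sqrt k\,\eps$, padded with zero columns.
It has $N_0=\lfloor1/(40\sqrt{k\eps})\rfloor$ points.
For $(j_1,\dots,j_k)\in[N_0]^k$, form the point $(W_{j_1},\dots,W_{j_k})$ and the $1$-Lipschitz function $k^{-1/2}\sum_l\ell_{j_l}(W^l)$.
Since $\dist(W,\F)\ge k^{-1/2}\sum_l\sigma_2(W^l)$, these form an $(N_0^k,200\eps,1/4)$-configuration.
Each point is at distance $1/4$ from a fair point of norm $1/2$, so Lemma~\ref{lem:product} applies.
\end{proof}

\section{Multi-Valued Sensitive Attributes}\label{sec:groups}
By Theorem~\ref{thm:labels}, the number of groups does not affect the complexity when the price of fairness may be large.
It does when the price is zero.
The relevant object is a sequence of points that a moving hyperplane passes one at a time.

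\begin{definition}[Ladder]
A $\rho$-ladder of length $N$ consists of numbers $0\le\theta_1<\dots<\theta_N\le1$ and vectors $u_j,b_j\in\Ball\subset\R^m$ such that
\[\inp{b_j,u_j}=0\quad\text{for all }j,\qquad(\theta_i-\theta_j)\inp{b_j,u_i}\ge\rho\quad\text{for all }i\ne j.\]
Let $N_m(\rho)$ be the greatest length of a $\rho$-ladder.
\end{definition}
\noindent
For $m\ge2$ and $\rho\le1$, we have $2\le N_m(\rho)\le1+1/\rho$.
Also $N_m(2\rho)\ge N_m(\rho)/2$, because we can keep the half of $[0,1]$ that contains more of the $\theta_j$ and stretch it.
So constant factors in $\rho$ change $N_m(\rho)$ only by constant factors.

\subsection{Reduction to Ladders}
\begin{theorem}[Complexity at Price Zero]\label{thm:ladder}
For $m\ge2$ and $0<\eps\le c$, with absolute constants,
\[\Omega\Big(\frac{N_m(\sqrt\eps)}{\sqrt\eps}\Big)\le\Q(\eps,0,0)\le O\Big(\frac{N_m(\sqrt\eps)}{\sqrt\eps}\log\frac1\eps\Big).\]
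\end{theorem}

\begin{proof}
\emph{Lower bound.}
Take a longest $100\sqrt\eps$-ladder, and set $W_j=\frac12r_{\theta_j}u_j^\top$ and $\ell_j(W)=\inp{r^\perp_{\theta_j},Wb_j}$.
Then $\ell_j(W_i)=\frac12\sin(\theta_i-\theta_j)\inp{b_j,u_i}$, so (C1) holds with $\rho=33\sqrt\eps$.

For (C2), take any $\theta$ with $|\theta-\frac12|\le\frac\pi2$, and let $\theta_j$ be the ladder value nearest to it.
For $i\ne j$, the number $\theta_i-\theta$ has the sign of $\theta_i-\theta_j$, and $\frac12|\theta_i-\theta_j|\le|\theta_i-\theta|\le\frac{\pi+1}2$.
Hence $\sin(\theta_i-\theta)/\sin(\theta_i-\theta_j)\ge\frac12$.
For a convex combination $W=\sum_i\pi_iW_i$,
\[\norm{W^\top r_\theta^\perp}\ge\inp{r_\theta^\perp,Wb_j}=\tfrac12\sum_{i\ne j}\pi_i\sin(\theta_i-\theta)\inp{b_j,u_i}\ge\tfrac12\ell_j(W).\]
Minimizing over $\theta$ gives (C2) with $s=0$.
Since $50\eps/\rho\le\rho/20$, Lemma~\ref{lem:product} applies.

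\emph{Upper bound.}
Algorithm 3 never keeps an interval shorter than $\sqrt\eps$, so each run ends after $O(\log(1/\eps))$ rounds.
Write the matrix part of $w^*$ as $r_{\theta^*}u^{*\top}$, with $\theta^*\in[0,\pi]$ and $\norm{u^*}\le1$.

Suppose that a probe at $\theta$ fails, meaning that $L_C(\hat w_\theta)>L_C(w^*)+\eps$.
Let $\ell$ be its affine function and $p=\nabla\ell$.
The price is zero, so $\nabla L_C(w^*)=0$, and
\[\ell(w^*)+\norm p^2=\ell(w^*+p)\le L_C(w^*+p)\le L_C(w^*)+\tfrac12\norm p^2.\]
The projection $\tilde w$ of $w^*$ onto $V_\theta$ lies in $\Ball$, so Theorem~\ref{thm:agd} gives $\ell(\tilde w)>L_C(w^*)+\eps/2$.
Subtracting,
\[\inp{p,\tilde w-w^*}>\tfrac12(\eps+\norm p^2)\ge\sqrt\eps\,\norm p.\]
In particular $p\neq0$, and the left side equals $\norm p\sin(\theta^*-\theta)\inp{b_\theta,u^*}$.
So if all probes failed, $(\theta^*,u^*)$ would satisfy \eqref{eq:witness} throughout a run whose interval contains $\theta^*$.
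That run would never end. Hence some probe succeeds, and the algorithm is correct.

To count the probes, fix a round, and select every second one of the intervals kept in it.
Any two selected intervals are at least one interval length apart.
For a selected $I=[\theta^-,\theta^+]$, \eqref{eq:witness} gives $\inp{b_{\theta^-},u_I}>0>\inp{b_{\theta^+},u_I}$.
So some convex combination $b_I$ of $b_{\theta^-}$ and $b_{\theta^+}$ is orthogonal to $u_I$.
For another selected interval $J$, the numbers $\theta_J-\theta^\pm$ have the sign of $\theta_J-\theta_I$ and at most twice its size.
Thus $(\theta_J-\theta_I)\inp{b_I,u_J}\ge\sqrt\eps/2$.
After a translation of the angles this is a ladder, so each round keeps at most $2N_m(\sqrt\eps/2)$ intervals.
Each kept interval causes $O(1)$ probes in the next round.
\end{proof}

\subsection{The Length of Ladders}
We build long ladders by recursion.
A \emph{flag} is a triple $F=(\xi,\omega,y)\in\R^{m-2}\times\R^{m-2}\times\R$.
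It represents the point $(\xi,y)$ together with the hyperplane of slope $\omega$ through it.
The height of the point of $F'=(\xi',\omega',y')$ above the hyperplane of $F$ is
\[D(F,F')=y'-y-\inp{\omega,\xi'-\xi}.\]

\begin{lemma}[Self-Similar Ladders]\label{lem:seed}
Let $F_1,\dots,F_q$ be flags, with $q\ge2$, such that $1\le\sgn(j-i)\,D(F_i,F_j)\le H$ for $i\ne j$, and $|\inp{\omega_i,\xi_j}|\le\Gamma$ for all $i,j$.
Suppose that $0<t<1$ and
\[\alpha:=1-\frac{4\Gamma t}{1-t}-t^2(H+1)>0.\]
Then $N_m(\rho)=\Omega(\rho^{-\kappa})$ with $\kappa=\log q/\log(q/t^2)$. The constant depends on the flags and on $t$.
\end{lemma}

\begin{proof}
Define $S_i(\xi,\omega,y)=(\xi_i+t\xi,\ \omega_i+t\omega,\ y_i+t\inp{\omega_i,\xi}+t^2y)$. Expanding gives
\begin{equation}\label{eq:rec}
D(S_iF,S_jF')=D(F_i,F_j)+t^2D(F,F')+t\inp{\omega_j-\omega_i,\xi'}-t\inp{\omega,\xi_j-\xi_i}.
\end{equation}
Let $U_0$ be the list containing only the zero flag, and let $U_{l+1}$ be the concatenation of $S_1U_l,\dots,S_qU_l$.
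In $U_l$, each $\xi$ has the form $\sum_{a<l}t^a\xi_{i_a}$, and similarly for $\omega$.
So the last two terms of \eqref{eq:rec} have total size at most $4\Gamma t/(1-t)$.

We claim that $|D|\le H+1$ on $U_l$.
We also claim that, for entries in different positions, $D(F,F')$ has size at least $\alpha t^{2l}$ and is positive exactly when $F'$ comes later.
Both claims follow by induction from \eqref{eq:rec}.
If $i=j$, its right side is $t^2D(F,F')$.
If $i\ne j$, it differs from $D(F_i,F_j)$ by at most $1-\alpha$.

Now $D(F,F')=\inp{b(F),u(F')}$, where $u(F)=(1,\xi,y)$ and $b(F)=(\inp{\omega,\xi}-y,-\omega,1)$ lie in $\R^m$.
Since $t<1$, these vectors are bounded independently of $l$.
Scale them into $\Ball$, and put $\theta_j=j/q^l$.
This gives a ladder of length $q^l$ with $\rho=\Omega((t^2/q)^l)$, for every $l$.
\end{proof}

\begin{theorem}[Three Groups Are Harder Than Two]\label{thm:exponents}
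Let $m\ge3$ and $0<\eps\le c$. There is an absolute constant $C$ such that
\[\Q(\eps,0,0)=\Omega(\eps^{-0.753}),\quad \Q(\eps,0,0)=\Omega_m\big(\eps^{-1+Cm^{-1/3}}\big),\quad \Q(\eps,0,0)=O_m\Big(\eps^{-1+\frac1{m+2}}\log\frac1\eps\Big).\]
\end{theorem}
\noindent
For two groups the exponent is exactly $3/4$, by Theorem~\ref{thm:two}.
With a third group, the moving hyperplane can rock back and forth while it advances, and this gains a constant factor at every scale.

\begin{proof}
By Theorem~\ref{thm:ladder}, a bound of order $\rho^{-\kappa}$ on $N_m(\rho)$ gives the exponent $(1+\kappa)/2$.

\emph{First bound.}
As $N_m$ is nondecreasing in $m$, we may take $m=3$.
For $a=0,1,\dots,28$ in turn, list the four flags
\[\big(-\tfrac12,\tfrac12,3a+1\big),\quad\big(-\tfrac12,-\tfrac12,3a+2\big),\quad\big(\tfrac12,-\tfrac12,3a+\tfrac52\big),\quad\big(\tfrac12,\tfrac12,3a+\tfrac72\big).\]
Their points lie in the two columns $\xi=\pm\frac12$, and within each column successive heights increase by at least $1$.
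The first two lines meet the right column at height $3a+\frac32$.
Earlier points in that column have height at most $3a+\frac12$, and later ones at least $3a+\frac52$.
The last two lines meet the left column at height $3a+3$.
Earlier points in that column have height at most $3a+2$, and later ones at least $3a+4$.

All these heights lie in $[1,87.5]$.
So Lemma~\ref{lem:seed} applies with $q=116$, $H=86.5$, $\Gamma=\frac14$ and $t=\frac1{10}$, since $\alpha=1-\frac19-\frac78>0$.
It gives $\kappa=\log116/\log11600>0.507$.

\emph{Second bound.}
Let $q$ be a power of two. Summing over the dyadic intervals $I\subseteq[q]$ with left and right halves $I^-$ and $I^+$, we have
\[\sgn(j-i)=\sum_I\big(\mathbf 1[i\in I^-]\,\mathbf 1[j\in I^+]-\mathbf 1[i\in I^+]\,\mathbf 1[j\in I^-]\big).\]
This is the inner product of a vector depending on $i$ with a vector depending on $j$, both of norm $\sqrt{\log_2q}$.
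The Johnson--Lindenstrauss lemma \cite{JL} maps any $2q$ unit vectors into dimension $O(\gamma^{-2}\log q)$, changing their inner products by at most $\gamma$.
Take $\gamma=1/(3\log_2q)$ and rescale. We obtain vectors in dimension $O(\log^3q)$ with
\[|\inp{\omega_i,\xi_j}+3\sgn(j-i)|\le1\quad\text{for all }i,j.\]
With $y_i=0$, these flags satisfy Lemma~\ref{lem:seed} for $H=5$, $\Gamma=4$ and $t=\frac1{20}$.
For large $m$ we can take $\log q=\Omega(m^{1/3})$, which gives $\kappa=1-O(m^{-1/3})$.
Increasing $C$ covers the remaining values of $m$.

\emph{Third bound.}
Take a $\rho$-ladder of length $N\ge2$.
Scaling up, we may assume that all its vectors have norm $1$.
Put $h=\rho(N-1)/2\le1$.
At least $(N-1)/2$ indices $j\ge2$ satisfy $\theta_j-\theta_{j-1}\le2/(N-1)$.
For these indices $\inp{b_{j-1},u_j}\ge h$, while $\inp{b_{j-1},u_i}\le0$ for all $i<j$.
For each of them, define
\[Z_j=\big\{\lambda u_j+x:\ \tfrac12\le\lambda\le1,\ x\in\Ball,\ \inp{b_{j-1},x}>1-h/2\big\}\subseteq2\Ball.\]
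The function $\inp{b_{j-1},\cdot}$ exceeds $1$ on $Z_j$ and is at most $1$ on $Z_i$ for $i<j$.
So these sets are disjoint.

The cap in which $x$ ranges has volume $\Omega_m(h^{(m+1)/2})$ and diameter at most $2\sqrt h$.
Its projection along $u_j$ therefore has $(m-1)$-dimensional volume $\Omega_m(h^{m/2})$, and so $Z_j$ has volume $\Omega_m(h^{m/2})$.
Hence $(N-1)h^{m/2}=O_m(1)$, which gives $N_m(\rho)=O_m(\rho^{-m/(m+2)})$.
\end{proof}

\section{Limitations and Future Work}
Our lower bounds concern black-box losses in high dimension, and the hard losses are not logistic.
They limit every guarantee that uses only the convexity and smoothness assumptions above, but a method that exploits the formula for the loss could be faster.
We also take fairness to mean that the regularizer of \cite{CK} vanishes.
This is false discovery parity when the scores are used as probabilities, and only a surrogate for it when they are thresholded.

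For three or more groups at price zero, we have not found the exact exponent.
It lies between $0.753$ and $0.8$ for $m=3$, and for large $m$ its distance from $1$ is between the orders $1/m$ and $m^{-1/3}$.
By Theorem~\ref{thm:ladder}, closing these gaps is a purely geometric problem.
The dependence on intermediate prices for $m\ge3$ is also open, as is the need for the logarithms in Theorems~\ref{thm:ridge} and~\ref{thm:ladder}.

\end{document}
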